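# Q-MAP denoising of arbitrary stationary sources: the sharp worst-case error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantized maximum a posteriori (Q-MAP) denoiser of Zhou and Jalali estimates a stationary source in Gaussian noise of variance $\sigma^2$ from the probabilities of its quantized blocks. For two classes of structured sources, its error is known to be asymptotic to $d\sigma^2$, where $d$ is the information dimension. This paper determines what a small $d$ guarantees when no structure is assumed. If the quantization grid is shifted by one random offset, then for every bounded stationary source the error divided by $\sigma^2$, averaged over noise levels in decibels, is at most $(2+o(1))\,d\ln(1/d)$ as $d\to0$. The constant $2$ is sharp: there are ergodic sources on which no choice of parameters does better at any small noise level. Thus Q-MAP can lose an unbounded factor to the minimum mean square error (MMSE) denoiser. The offset is necessary. Without it, there are sources of arbitrarily small information dimension on which Q-MAP retains a fixed fraction of the noise.

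## I. Introduction

### A. Problem statement

Let $\mathbf X=(X_i)_{i\in\mathbb Z}$ be a stationary process with values in $[0,1]$. We observe $Y^n=X^n+Z^n$, where $Z^n$ is independent white Gaussian noise of variance $\sigma^2$. Since $\mathrm E[X^n|Y^n]$ is hard to compute, Zhou and Jalali [1], [2] proposed the Q-MAP denoiser. It is a penalized least squares estimator that charges each quantized window of a candidate its negative log-probability.

They studied memoryless discrete-continuous mixtures, and first-order Markov sources that either restart from a density or follow one of finitely many maps. In both cases the error divided by $\sigma^2$ tends to the information dimension $d$. They left open a general theorem relating the two quantities. Such a theorem matters because the method is intended for sources, such as images, that have no explicit model.

We answer the question of what the information dimension alone guarantees. With a randomly shifted grid, the worst-case normalized error of Q-MAP over all stationary sources of dimension at most $d$ is
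$$
(2+o(1))\,d\ln(1/d),\qquad d\to0 .
$$
The upper bound needs no smoothness, Markov property, mixing or ergodicity. The lower bound holds for every window length, quantization level and regularization weight. To first order, this value is also the minimax risk for vectors with a fraction $d$ of nonzero entries [3]. We further show that, without the shift, the worst-case error does not tend to zero with $d$.

Wu and Verdú [4] related the information dimension to the MMSE, but their results do not concern the posterior mode. General bounds for complexity-penalized and compression-based estimators [5], [6] are proportional to the full description length. At dimension $d$ they give a normalized error of order $d\ln(1/\sigma)$, which diverges as $\sigma\to0$. Optimal lossy codes for the noisy process achieve twice the MMSE [7], [8], but Q-MAP is not such a code. The posterior mean is itself a penalized least squares estimator [9], with a penalty that must in general change with $\sigma$ [10].

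Several ingredients of the proofs are known. Lemma 1 combines the Kraft-inequality argument of [5] with localization in the spirit of [11], [12]. The random offset is a form of dither [13]. Poland and Hutter [14] showed that equally weighted candidates at many scales can mislead a minimum description length estimator. The extra resolution of redundant quantized coordinates is familiar from [15]. The sharp constant comes from two further steps: a comparison of the Q-MAP objective at neighboring noise levels, and a construction whose weights can be controlled for all windows and resolutions at once.

Section II defines the denoiser, and Section III recalls the information dimension. Section IV states the results, Section V proves them, and Section VI concludes.

### B. Notations and definitions

Entropies are in nats, and $\|\cdot\|$ is the Euclidean norm. The symbols $C$ and $c_0$ denote positive absolute constants that may change from line to line. We write $Z^n=\sigma N^n$ and $[x]_b=2^{-b}\lfloor2^bx\rfloor$. The average of a function over noise levels is
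$$
\langle f\rangle_b=\frac1{b\ln2}\int_{2^{-b}}^1f(\sigma)\,\frac{d\sigma}\sigma .
$$

## II. Q-MAP denoiser

Fix a window length $k\le n$, an integer $b\ge0$, a weight $\lambda>0$ and an offset $\theta\in[0,1)$. Put $\delta=2^{-b}$. The grid $\theta+\delta\mathbb Z$ cuts the line into half-open cells, and $[x]$ denotes the center of the cell containing $x$. For a sequence $a=a^n$ of centers, define
$$
w(a^k)=-\ln\mathrm P([X^k]=a^k\mid\theta),\qquad c(a)=\frac1k\sum_{i=1}^{n-k+1}w(a_i^{i+k-1}).
$$
Q-MAP minimizes $\|Y^n-u^n\|^2+\lambda c([u^n])$. So that the minimum is attained, we let $u^n$ range over closed cells. Thus
$$
\hat a\in\arg\min_a\ \sum_{t=1}^ng(Y_t-a_t)+\lambda c(a),\qquad g(z)=(|z|-\delta/2)_+^2, \tag{1}
$$
and $\hat X_t$ is the point nearest to $Y_t$ in the closed cell of $\hat a_t$. Ties are broken by any measurable rule. Differentiation shows that
$$
z\mapsto g(z+x)-z^2\ \text{ is $2\delta$-Lipschitz whenever }|x|\le\delta/2. \tag{2}
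$$

For $\theta=0$ this is the denoiser of [1], up to the normalization of $\lambda$ and the indexing of $k$. We call it *unshifted*. In the *shifted* denoiser, one offset $\theta$ is drawn uniformly and independently of the data, and is used for all coordinates. In both cases the normalized error is
$$
\mathcal R(\sigma)=\frac1{n\sigma^2}\,\mathrm E\|\hat X^n-X^n\|^2 .
$$

Two informal examples indicate where $2d\ln(1/d)$ comes from.

**Example 1 (Equal weights).** Let the signal be $x\in\mathbb R^m$. Consider candidates $x+A\chi$, where $\chi$ ranges over $m$ orthogonal sign vectors and $A$ over a fine grid. If they have equal weights and $x$ is no cheaper, the data term selects $A\approx\sigma\sqrt{2\ln m/m}$. The squared error is then about $2\sigma^2\ln m$, whatever $\lambda$ is.

**Example 2 (Staggered copies).** Let $X_t=U+o_t$ for $t\le m$, with $U$ uniform and the constants $o_t$ equally spaced modulo $\delta$. The dimension per sample is $1/m$. The quantized vector determines $U$ to within $\delta/m$, which adds $\ln m$ to its weight. This is just enough to make the $m$ directions of Example 1 competitive.

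## III. Information dimension and MMSE

Let $d_{k,b}=H([X^k]_b)/(kb\ln2)$.

**Definition 1** ([16]). The upper information dimension of $\mathbf X$ is
$$
\bar d(\mathbf X)=\lim_{k\to\infty}\limsup_{b\to\infty}d_{k,b}.
$$

By the chain rule and stationarity, this agrees with the conditional-entropy definition used in [1]. Exchanging the limits gives the upper information dimension rate of Geiger and Koch [17], which is no larger.

Define
$$
I_k(\sigma)=\frac1kI(X^k;X^k+\sigma N^k),\qquad \mathcal D_k(\sigma)=\frac1{k\sigma^2}\,\mathrm E\big\|X^k-\mathrm E[X^k|X^k+\sigma N^k]\big\|^2 .
$$
The I-MMSE identity [18] states that
$$
I_k(\tau)=\int_\tau^\infty\mathcal D_k(\sigma)\,\frac{d\sigma}\sigma. \tag{3}
$$
Conditioning on $[X^k]_b$ and using the capacity of the Gaussian channel gives
$$
I_k(\tau)\le d_{k,b}\,b\ln2+\tfrac12\ln(1+4^{-b}/\tau^2). \tag{4}
$$
Hence the MMSE denoiser satisfies $\limsup_b\limsup_n\langle\mathcal D_n\rangle_b\le\bar d(\mathbf X)$.

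The average over noise levels cannot be omitted, even for the MMSE. An i.i.d. source whose binary digits are random only on long but rare stretches has dimension zero, yet $\mathcal D_1(\sigma)$ approaches $1$ in the middle of those stretches.

## IV. Main results

**Theorem 1 (Every stationary source).** There are absolute constants $d_0,C>0$ with the following property. For $0<d\le d_0$, put
$$
\ell=\ln(1/d),\qquad \kappa=\ell^{1/3},\qquad b_0=\lceil\log_2(\ell/\sqrt d)\rceil,\qquad b_1=\lceil\kappa^2\rceil .
$$
For $j\ge1$ and $2^{-jb_1}<\sigma\le2^{-(j-1)b_1}$, run the shifted denoiser with $b=jb_1+b_0$ and $\lambda=2\kappa\sigma^2$. Suppose that $d_{k,b^*}\le d$ for some integer $b^*\ge d^{-2}$. Then, for every $n\ge k/d^2$,
$$
\langle\mathcal R\rangle_{b^*}\le\big(2+C\ell^{-1/3}\big)\,d\ln(1/d).
$$

If $\bar d(\mathbf X)<d$, the hypothesis holds for one $k$ and all large $b^*$. The bound is uniform in $n$, so the limits of long sequences and of low noise may be taken in either order. If only the Geiger–Koch rate is below $d$, the hypothesis still holds, with $k$ depending on $b^*$.

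**Theorem 2 (Sharpness).** For every $\epsilon>0$ and every sufficiently small $d>0$, there is a stationary ergodic source with $\bar d(\mathbf X)\le d$ such that
$$
\mathcal R(\sigma)\ge(2-\epsilon)\,d\ln(1/d)
$$
for all $\sigma\le\sigma_*$, all $n\ge n_*$, and all $k\le n$, $b$ and $\lambda$. The thresholds $\sigma_*>0$ and $n_*$ depend only on $\epsilon$ and $d$. This holds for both the shifted and the unshifted denoiser.

For the shifted denoiser, let $Q(\mathbf X)$ be the infimum of $\limsup_{b^*}\limsup_n\langle\mathcal R\rangle_{b^*}$ over measurable rules $\sigma\mapsto(k,b,\lambda)$ with $k$ locally bounded. The two theorems give the following.

**Corollary 1.**
$$
\lim_{d\to0}\ \frac{\sup\{Q(\mathbf X):\bar d(\mathbf X)\le d\}}{d\ln(1/d)}=2 .
$$

**Theorem 3 (The shift is necessary).** There is an absolute constant $c_*>0$ such that, for every $d>0$, some stationary ergodic source with $\bar d(\mathbf X)\le d$ has the following property. The unshifted denoiser satisfies $\mathcal R(\sigma)\ge c_*$ for all small $\sigma$ and all large $n$, uniformly in $k\le n$, $b$ and $\lambda$.

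The sources in Theorems 2 and 3 have singular continuous components. They do not contradict the expectation in [1] that Q-MAP attains $d$ under regularity assumptions. They show that such assumptions are needed, and how much can be lost without them.

## V. Proofs

### A. Upper bound

#### 1) Regularizer

Let $a^*=[X^n]$. For a finite-cost sequence $a$ chosen as a function of $(X^n,N^n,\theta)$, put $v=a-a^*$ and
$$
D=\frac{\mathrm E\|v\|^2}{n\sigma^2},\qquad G=\frac{\mathrm E\langle N^n,v\rangle}{n\sigma},\qquad L=\frac{\mathrm E[c(a)-c(a^*)]}n .
$$
The first lemma shows that only the entropy below an auxiliary scale $s$ helps a candidate to fit the noise.

**Lemma 1.** For $s>0$, let
$$
h=\frac1kH([X^k]\mid\theta)-I_k(s)+\frac{\delta^2}{s^2}+\frac{2k}n\ln\Big(1+\frac{2s}\delta\Big).
$$
Then $h\ge0$, and for every such $a$ and every $u>0$,
$$
uG-\tfrac12u^2D\le h+L+(\sigma/s)^2D. \tag{5}
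$$

*Proof.* Fix $\theta$; we average over it at the end. Let $W=X^n+sN'$, with $N'$ an independent standard Gaussian vector. Let $P_i$ be the conditional law of $[X_i^{i+k-1}]$ given $W_i^{i+k-1}$, and let $k\omega_t$ be the number of windows containing $t$. For a sequence $x$ of centers, define
$$
\tilde c(x)=-\frac1k\sum_i\ln P_i(x_i^{i+k-1})+\sum_t(1-\omega_t)\frac{(x_t-a_t^*)^2}{s^2}.
$$

The windows whose starting points lie in one residue class modulo $k$ are disjoint, and they leave fewer than $2k$ coordinates uncovered. Thus $\tilde c$ is an average of $k$ functions. Each charges $-\ln P_i$ on the windows of one class and $(x_t-a_t^*)^2/s^2$ on the uncovered coordinates. Since $\sum_{j\in\mathbb Z}e^{-j^2\delta^2/s^2}\le1+2s/\delta$, convexity gives
$$
\sum_xe^{-\tilde c(x)}\le(1+2s/\delta)^{2k}.
$$
As $N^n$ is independent of $(X^n,W)$, the same bound holds for
$$
\mathrm E\sum_x\exp\Big(\frac u\sigma\langle N^n,x-a^*\rangle-\frac{u^2}{2\sigma^2}\|x-a^*\|^2-\tilde c(x)\Big).
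$$
Keeping only the term $x=a$ and applying Jensen's inequality, we obtain
$$
n\big(uG-\tfrac12u^2D\big)\le\mathrm E\,\tilde c(a)+2k\ln(1+2s/\delta). \tag{6}
$$

Now restrict all vectors to one window. Let $\varphi_s$ be the density of $sN'$ and $p_s$ that of $W$. Let $\mathrm E'$ average over a source block $X'$ conditioned to lie in the cell $a$. Bayes' formula and Jensen's inequality give
$$
-\ln P_i(a)\le w(a)-\ln\frac{\varphi_s(W-X)}{p_s(W)}+\mathrm E'\,\frac{\|X-X'\|^2+2s\langle N',X-X'\rangle}{2s^2}.
$$
The logarithm of the ratio has mean $kI_k(s)$. The inner product has mean zero, because $(X,a)$ is independent of $N'$. Also $(X_t-X_t')^2\le2v_t^2+2\delta^2$.

Sum over the windows and use $\mathrm Ec(a^*)=(n-k+1)H([X^k])/k$. This gives
$$
\mathrm E\,\tilde c(a)\le nL+n(\sigma/s)^2D+(n-k+1)\Big(\frac{H([X^k])}k-I_k(s)+\frac{\delta^2}{s^2}\Big).
$$
Since $\tilde c\ge0$, the choice $a=a^*$ shows that the last bracket is nonnegative. We may therefore replace $n-k+1$ by $n$, and (6) gives (5). ∎

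#### 2) Estimation

We next hold the quantizer fixed while the noise level varies.

**Lemma 2.** Let $\kappa\ge6$, $b_1\ge\kappa^2$, $\sigma_1=2^{b_1}\sigma_0$ and $\beta=\delta/\sigma_0$. Define $h$ with $s=2\kappa\sigma_1$, and take $\lambda=2\kappa\sigma^2$. Then
$$
\frac1{b_1\ln2}\int_{\sigma_0}^{\sigma_1}\mathcal R(\sigma)\,\frac{d\sigma}\sigma\le\Big(2+\frac C\kappa\Big)h+C\kappa^4\beta^2 .
$$

*Proof.* Define
$$
F_\sigma(a)=\frac{\|a-a^*\|^2}{\sigma^2}-\frac{2\langle N^n,a-a^*\rangle}\sigma+2\kappa\big(c(a)-c(a^*)\big),\qquad\Phi(\sigma)=\frac1n\mathrm E\min_aF_\sigma(a).
$$
For any choice of $a$, write $F=\mathrm EF_\sigma(a)/n=D-2G+2\kappa L$. If $\sigma\le2\sigma_1$, then (5) with $u=1/\kappa$ gives
$$
F\ge(1-3/\kappa)D-2\kappa h\ge D/2-2\kappa h. \tag{7}
$$
Since $F_\sigma(a^*)=0$, it follows that $-2\kappa h\le\Phi(\sigma)\le0$, and that the minimizer of $F_\sigma$ has $D\le4\kappa h$.

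From now on, $D,G,L,F$ refer to the Q-MAP solution $\hat a$ at a level $\sigma\in[\sigma_0,\sigma_1]$. By (1) and (2), for every $a$,
$$
F_\sigma(\hat a)\le F_\sigma(a)+2\beta\sqrt n\,\|\hat a-a\|/\sigma .
$$
Taking $a=a^*$ gives $F\le2\beta\sqrt D$, so (7) implies $D\le8\kappa h+16\beta^2$. Taking $a$ to be the minimizer of $F_\sigma$ then gives
$$
F\le\Phi(\sigma)+\varepsilon\le\varepsilon,\qquad\text{where }\ \varepsilon=4\beta\sqrt{8\kappa h+16\beta^2}. \tag{8}
$$

Put $\alpha=1-1/\kappa$. Inequality (5) with $u=1$ gives $2G-D\le2h+2L+2D/\kappa^2$. By (8), $2L\le(\varepsilon+2G-D)/\kappa$. Hence
$$
\alpha(2G-D)\le2h+\varepsilon/\kappa+2D/\kappa^2\le2h+C(h/\kappa+\varepsilon). \tag{9}
$$

Next, use the same $\hat a$ as a candidate at the noise level $\sigma/\alpha$:
$$
\Phi(\sigma/\alpha)\le\alpha^2D-2\alpha G+2\kappa L=F-\frac{(1+\alpha)D-2G}\kappa .
$$
Together with (8), this gives
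$$
(1+\alpha)D-2G\le\kappa\varepsilon+\kappa\big(\Phi(\sigma)-\Phi(\sigma/\alpha)\big). \tag{10}
$$
Divide (9) by $\alpha$ and add (10). Since $\kappa\varepsilon\le h/\kappa+C\kappa^4\beta^2$, we get
$$
\alpha D\le(2+C/\kappa)h+C\kappa^4\beta^2+\kappa\big(\Phi(\sigma)-\Phi(\sigma/\alpha)\big).
$$

The last term telescopes under integration:
$$
\int_{\sigma_0}^{\sigma_1}\big(\Phi(\sigma)-\Phi(\sigma/\alpha)\big)\frac{d\sigma}\sigma\le2\kappa h\ln(1/\alpha)\le4h .
$$
Its contribution to the average is therefore at most $C\kappa h/b_1\le Ch/\kappa$. Finally, $|\hat X_t-X_t|\le|v_t|+\delta$, so $\mathcal R\le(1+1/\kappa)D+2\kappa\beta^2$. ∎

#### 3) Proof of Theorem 1

Let $J=\lceil b^*/b_1\rceil$. For $1\le j\le J$, set
$$
\delta_j=2^{-jb_1-b_0},\qquad s_j=2\kappa\,2^{-(j-1)b_1},\qquad\tau_j=2^{-b_0}\delta_j .
$$
Then $\ln(s_j/\tau_j)\le\ell+C\kappa^2$. Apply Lemma 2 on the $j$th range of noise levels, and let $h_j$ be the corresponding value of $h$. Here $\beta=2^{-b_0}\le\sqrt d/\ell$, so $\kappa^4\beta^2\le d$. Since $Jb_1\le(1+1/\kappa)b^*$, it suffices to prove
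$$
\frac1J\sum_jh_j\le(1+C/\kappa)\,d\ell. \tag{11}
$$

Fix $j$. Let $\tilde X^k=\mathrm E[X^k|X^k+\tau_jN^k]$, and define the integers $T_t=([X_t]-[\tilde X_t])/\delta_j$. Because the offset is uniform, $\mathrm E|T_t|=\mathrm E|X_t-\tilde X_t|/\delta_j$. This is the only use of the shift. Comparing the law of $T_t$ with the law on $\mathbb Z$ proportional to $d^{|i|}$ gives $H(T_t)\le\ell\,\mathrm E|T_t|+3d$. Therefore
$$
\frac1kH([X^k]\mid\theta)\le I_k(\tau_j)+\frac1k\sum_tH(T_t)\le I_k(\tau_j)+\sqrt{d\,\mathcal D_k(\tau_j)}+3d .
$$
The last two terms in the definition of $h_j$ are at most $Cd$, so
$$
h_j\le I_k(\tau_j)-I_k(s_j)+\sqrt{d\,\mathcal D_k(\tau_j)}+Cd. \tag{12}
$$

By (4) and the hypothesis,
$$
I_k(\tau_J)\le d\,b^*\ln2+C\ell\le(1+C/\ell)\,dJb_1\ln2 .
$$
Each $\sigma$ lies in at most $(\ell+C\kappa^2)/(b_1\ln2)$ of the intervals $[\tau_j,s_j]$. Hence (3) gives
$$
\frac1J\sum_j\big(I_k(\tau_j)-I_k(s_j)\big)\le(1+C/\kappa)\,d\ell .
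$$

The MMSE increases with the noise level, so $\mathcal D_k(\tau)\le4\mathcal D_k(\sigma)$ for $\sigma\in[\tau,2\tau]$. Thus $\sum_j\mathcal D_k(\tau_j)\le CI_k(\tau_J)$. By concavity, the square roots in (12) average to at most $C\kappa d$. This proves (11). ∎

### B. Sources for the lower bounds

#### 1) Construction

Both lower bounds use one construction. Its parameters are integers $q\ge13$, $r\ge1$, $m\ge1$ and $M\ge4m+2$, a probability $0<p\le1/(2q)$, and a subgroup $\mathcal S$ of $\{\pm1\}^m$. Put $B=2^q$ and $B'=B/64$.

A *block* has $M$ coordinates. The first $2m+1$ form its *core*, and the rest are *padding*. The core alternates between $m+1$ *carriers* and $m$ *markers*, each numbered from zero. Carrier $l$ belongs to *stream* $l\bmod r$.

Each block has a Markov chain $(S_j)_{j\ge0}$, indexed by digit levels and started at $\mathsf{run}$.

- From $\mathsf{run}$ it moves to $\mathsf{mark}$ with probability $p$, and otherwise stays.
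- From $\mathsf{mark}$ or $\mathsf{halt}$ it moves to $\mathsf{run}$ with probability $1/q$, and otherwise to $\mathsf{halt}$.

By induction, $\mathrm P(S_j\ne\mathsf{run})\le pq$.

At each level $j\ge1$, draw independently and uniformly a number $U\in\{0,\dots,B'-1\}$ for each stream, a number $V\in\{1,\dots,B'\}$, and a vector $\chi\in\mathcal S$. The digits $\xi_{j,t}$ are as follows.

| $S_j$ | carrier | marker $l$ | padding |
|---|---|---|---|
| $\mathsf{run}$ | $12U$ | $0$ | $0$ |
| $\mathsf{mark}$ | $12U+4$ | $4V\chi_l$ | $0$ |
| $\mathsf{halt}$ | $8$ | $4$ | $0$ |

The digits of any one carrier reveal the states.

A *period* consists of $q$ blocks. Fix a power of two $\mu\le1/(8qM)$. In block $\phi\in\{0,\dots,q-1\}$, put $\Delta_j=\mu2^{-\phi}B^{-j}$. Position $t\in\{1,\dots,qM\}$ of the period takes the value
$$
o_t+\sum_{j\ge1}\xi_{j,t}\Delta_j,\qquad o_t=\mu(4t+\gamma_t).
$$
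Here $\gamma_t=1/3$ on the padding. On the core, $\gamma_t\in[0,1)$ will be chosen later. Concatenate periods, with all blocks independent, and apply a uniform time shift modulo $qM$. The resulting source is stationary and ergodic.

All digits are multiples of $4$ and have size at most $B/4$. This has three consequences.

- The levels after $j$ contribute at most $\Delta_j/3$.
- Two expansions that first differ at level $j$ are at least $3\Delta_j$ apart.
- The values at different positions of the period are at least $2\mu$ apart.

The first $b/q+O(1)$ levels determine a block to accuracy $2^{-b}$, and a window of length $k$ meets at most $k/M+2$ blocks. Bounding the entropy of each level gives
$$
\bar d(\mathbf X)\le\frac{\log_23+r\log_2B'+p\log_2(B'|\mathcal S|)}{qM}. \tag{13}
$$

Below, $\sigma$ is sufficiently small and $n$ is sufficiently large, in terms of the construction alone. We condition on the time shift and consider only blocks contained in $\{1,\dots,n\}$.

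**Lemma 3.** For both the shifted and the unshifted denoiser:

1. $\mathcal R\ge c_0\min\{1,\delta^2/\sigma^2\}$.
2. If $\delta\le\sigma/B$ and $k\le2r$, then $\mathcal R\ge c_0m/(MB^2)$.

*Proof.* Each $\hat X_t$ is either $Y_t$ or a grid point. With probability at least $1/2$, a padding value is at distance at least $\min\{\delta,\mu\}/4$ from the grid. At least half of each block is padding, which gives part 1.

For part 2, choose $j$ with $\Delta_j\le\sigma<B\Delta_j$. Then $\Delta_j$ is a multiple of $\delta$. Suppose that $S_j=\mathsf{run}$, which has probability at least $1/2$. Fix a carrier $t$ and a sign such that $U\pm1$ is an allowed value for its stream at level $j$. Suppose also that $\pm Z_t>14\sigma$.

If $|\hat X_t-X_t|<\Delta_j$, then the cell $\hat a_t$ specifies the true position and the true digits through level $j$. Move this cell by $\pm12\Delta_j$. No window contains another carrier of the same stream, so all weights are unchanged. The distance to $Y_t$ strictly decreases, which contradicts (1). Hence each carrier has error at least $\sigma/B$ with probability at least $c_0$. ∎

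#### 2) Regularizer

Assume now that $k>2r$ and $\delta\le\sigma$. Fix a block, and let $J$ be the last level with $\Delta_J\ge\delta$. A *piece* is a nonempty intersection of a window with the core. Every piece contains a carrier.

Consider a finite-cost sequence $a$ whose cells on this block belong to the correct positions of the period. Each core cell determines the digits through level $J$. We can therefore write
$$
a_t=o_t+\sum_{j\le J}\xi_{j,t}\Delta_j+\varrho_t,\qquad|\varrho_t|\le\Delta_J,
$$
and we call $\varrho$ the *residual* of $a$. Consecutive carriers share a window, as do consecutive carriers of one stream. Hence $a$ has a single state sequence, and carriers of one stream have the same digits.

The source blocks are independent, so a window probability depends on this core only through the probability $\pi_I(a)$ of the corresponding piece $I$. Since $\Delta_1,\dots,\Delta_J$ are multiples of $\delta$,
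$$
\pi_I(a)=\Gamma_I(S_J,\varrho)\prod_{j\le J}\mathrm P(S_j|S_{j-1})\,\nu_I(S_j). \tag{14}
$$
Here the states are those of $a$. The number $1/\nu_I(S)$ counts the digit vectors possible on $I$ in state $S$, which are equally likely because $\mathcal S$ is a group. The factor $\Gamma_I(S,\varrho)$ is the conditional probability of the residual on $I$, given $S_J=S$.

A digit vector, sign vector or residual is *admissible* if its restriction to every piece is possible under the source. In both applications we will find a residual $\varrho^\circ$ such that
$$
\Gamma_I(\mathsf{halt},\varrho^\circ)\ge1/16\quad\text{for every piece }I. \tag{15}
$$

Suppose that $a$ has state $\mathsf{run}$ at levels $j-1$ and $j$, where $j<J$. A *halted competitor* $a'$ is built as follows.

- It keeps the digits before level $j$, and the numbers $U$ at level $j$.
- It has state $\mathsf{mark}$ at level $j$, with any $V$ and any admissible $\chi$.
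- It has state $\mathsf{halt}$ at levels $j+1,\dots,J$, and residual $\varrho^\circ$.

**Lemma 4.** If $a$ has state $\mathsf{mark}$ at some level in $(j,J]$, then $\pi_I(a')\ge\pi_I(a)$ for every piece $I$. Otherwise,
$$
\frac{\pi_I(a')}{\pi_I(a)}\ge\frac{p\,\nu_I(\mathsf{mark})}{16\,\nu_I(\mathsf{run})\,\Gamma_I(\mathsf{run},\varrho)}\,\big(2\nu_I(\mathsf{run})\big)^{-(J-j)}. \tag{16}
$$

*Proof.* Remove from (14) the common factors before level $j$. What remains for $a'$ is at least $p\,\nu_I(\mathsf{mark})(1-1/q)^{J-j}/16$.

In the first case, level $j$ of $a$ contributes at most $1/B'$, and its next $\mathsf{mark}$ contributes $p\,\nu_I(\mathsf{mark})$. Every other level contributes at most $1-1/q$. The ratio is therefore at least $B'(1-1/q)/16\ge1$.

In the second case, $a$ stays in state $\mathsf{run}$ and contributes at most $\nu_I(\mathsf{run})^{J-j+1}\Gamma_I(\mathsf{run},\varrho)$. This gives (16). ∎

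### C. Proof of Theorem 2

Let $M=\lceil1/d\rceil$, and let $q$ be the largest integer with $2^{q^2+30q}\le M$. Take
$$
m=B^q,\qquad r=1,\qquad p=q^{-2}.
$$
Then $M\ge mB^{30}$, and $\ln m\sim\ln(1/d)$ as $d\to0$.

Let $\mathcal S$ consist of the $2m$ vectors $\chi_l=(-1)^{f(l)}$, where $f$ is an affine function over $\mathbb F_2$ of the binary digits of $l$. By (13), $\bar d(\mathbf X)\le1/M\le d$.

For the carrier or marker with number $l=\sum_il_i3^i$, written in base three, take $\gamma_t=\sum_il_i3^{-i-1}$. Multiplication by two permutes the residues modulo any power of three. Hence, for every $\delta\le\mu$, the carriers have the following two properties, and so do the markers.

**(O1)** Among any $z$ consecutive ones, there is a subset whose offsets $o_t$ are equally spaced modulo $\delta$, with gap at most $6\delta/z$. To see this, take an aligned triadic run of length at least $z/6$.

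**(O2)** Their offsets are at least $\delta/(3m)$ apart modulo $\delta$.

#### 1) Residuals

**Lemma 5.** For large $q$ and every $\theta$:

1. Some residual $\varrho^\circ$ satisfies (15).
2. The source produces at most $e^{4B}$ residuals on the core.
3. If $I$ contains $z$ carriers, then $\Gamma_I(\mathsf{run},\varrho)\le B^8/z$ for every $\varrho$.

*Proof.* The levels after $J+q+2$ contribute at most $\delta/(3mB)$. Fix the digits at levels $J+1,\dots,J+q+2$, and group together coordinates of the same type that have equal digits at these levels. By (O2), at most one coordinate in each group has an undetermined residual, and it has at most two possibilities.

Starting from $\mathsf{halt}$, the chain stays there for these $q+2$ levels with probability at least $1/4$. There are then two groups and at most four residuals. This proves part 1.

In general there are at most $mB^2$ digit vectors per level, and at most $2^{q+2}+1$ groups. The number of residuals is thus at most $(mB^2)^{q+2}2^{4B+1}\le e^{4B}$. This proves part 2.

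For part 3, we may assume $z\ge48$. Let $u_0$ be the largest integer with $B^{u_0}\le z/48$. Then $u_0\le q$, so $64^{u_0}\le B^6$. By (O1), the residual confines the common tail of the carriers to an interval of length $6\delta/z$. It therefore determines their digits at levels $J+1,\dots,J+u_0$.

Condition on the first $u\ge1$ with $S_{J+u}=\mathsf{mark}$. If $u\ge u_0$, the residual has conditional probability at most $(B')^{-u_0}\le48B^7/z$.

Suppose that $u<u_0$. The tail of marker $l$ then has size at least $3\delta B^{-u}$, and its sign is the entry $\chi_l$ drawn at level $J+u$. By (O1), at least $zB^{-u}/12$ markers of $I$ have offsets within $\delta B^{-u}$ of the grid. The residual determines their signs.

Affine functions separate points, so their restrictions to any $i$ points form a group with at least $i$ elements. The required signs therefore have probability at most $12B^u/z$. They are independent of the carrier digits, so the residual has conditional probability at most $(B')^{-u}\,12B^u/z\le12B^6/z$. ∎

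A piece with $z$ carriers has at most $2z$ markers. They lie in two aligned dyadic runs of a common length at most $4z$, so they carry at most $16z$ sign patterns. Hence $\nu_I(\mathsf{mark})/\nu_I(\mathsf{run})\ge1/(16zB')$.

The right side of (16) is therefore at least $p\,(B/128)^{J-j}/(256B^9)$. For large $q$, Lemma 4 now gives
$$
J-j\ge10\quad\Longrightarrow\quad c(a')\le c(a)\ \text{ for every halted competitor }a'. \tag{17}
$$

#### 2) A likely event

Fix $\eta\in(0,1/2)$ and put
$$
A_*=\sigma\sqrt{2\ln m/m}.
$$
All $o(1)$ terms below refer to $q\to\infty$, and are uniform in $\sigma,n,k,b,\lambda$ and $\theta$.

Lemma 3 gives $\mathcal R\ge2\ln m/M$ unless $k\ge3$ and $\delta^2\le C\sigma^2\ln m/M$. Assume both conditions. Then $\delta\le CB^{-15}A_*$.

All but $O(\ln q)$ of the $q$ blocks in a period have a level $j$ with
$$
q^4\Delta_j\le A_*\le B\Delta_j/q. \tag{18}
$$
Fix such a block. Then $J-j\ge10$, and $j>q+1$ because $\sigma$ is small.

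From now on, vectors are restricted to its core, and sign vectors are extended by zero on the carriers. Put $K=\min\{k,m\}$ and
$$
\zeta=\frac1m\max\{\langle Z,\chi\rangle:\chi\text{ admissible}\}.
$$
The following three statements hold with probability $1-o(1)$.

**(E1)** The true states at levels $j-q,\dots,j$ are all $\mathsf{run}$.

**(E2)** $\zeta\ge(1-\eta/4)A_*$ and $\zeta\ge\sigma/(q\sqrt K)$.

**(E3)** Every admissible digit vector $\xi$ and every admissible residual $\varrho$ satisfy
$$
|\langle Z,\xi\rangle|\le q^2\|\xi\|_\infty\frac{m\sigma}{\sqrt K},\qquad|\langle Z,\varrho\rangle|\le B\Delta_J\frac{m\sigma}{\sqrt K}.
$$

Indeed, (E1) fails with probability at most $2pq=2/q$. The first bound in (E2) holds because $\mathcal S$ contains $m$ orthogonal vectors.

For the second bound, split the markers into aligned runs whose length is the power of two in $[K,2K)$. A piece meets at most two runs, and an affine function can take any pair of constant values on them. So every sign vector that is constant on each run is admissible. By Markov's inequality, with probability $1-O(1/q)$ at least half of the standardized run sums of $Z$ exceed $3/q$ in absolute value. This gives the bound.

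For (E3), the core is covered by at most $4m/K$ pieces. There are therefore at most $(mB^2)^{4m/K}$ admissible digit vectors and, by Lemma 5, at most $e^{16Bm/K}$ admissible residuals. The individual Gaussian tail probabilities are at most $2e^{-q^4m/(6K)}$ and $2e^{-B^2m/(6K)}$, respectively. A union bound gives (E3).

#### 3) Estimation

We claim that, on this event, the squared error on the block is at least $(1-\eta)^2mA_*^2$. Suppose that it is smaller.

*The estimate has the true digits before level $j$.* Its positions in the period are correct because $\sigma$ is small. A single wrong digit before level $j-q$ would give an error of at least $2\Delta_{j-q-1}\ge mA_*$ in one coordinate. A wrong carrier digit at a level in $[j-q,j-1]$ would give an error of at least $2\Delta_{j-1}\ge A_*$ in every carrier. Both are excluded. By (E1), the estimated states at these levels are then $\mathsf{run}$, so the marker digits are also correct.

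*The data term.* The state of $\hat a$ at level $j$ is $\mathsf{run}$ or $\mathsf{mark}$. Consider any finite-cost $a$ with the same earlier digits and the same $U$ at level $j$. Write
$$
a-X=v_0+A\chi+y .
$$
Here $A=0$ in state $\mathsf{run}$, and $A=4V\Delta_j$ in state $\mathsf{mark}$. The vector $y$ collects the later levels, the residual, and the extra $4\Delta_j$ on the carriers in state $\mathsf{mark}$. The vector $v_0$ does not depend on $a$.

By (E1), the marker entries of $v_0$ have size at most $\Delta_j/3$. The assumed error bound gives $\|v_0\|\le C\sqrt m\,A_*$. By (E2), (E3) and (18),
$$
\|y\|_\infty\le5\Delta_j,\qquad|\langle Z,y\rangle|\le5q^3\Delta_j\,m\zeta\le5mA_*\zeta/q .
$$
Expanding the square and using (2), we obtain, whenever $A\le A_*$,
$$
\sum_{t\in\text{core}}g(Y_t-a_t)=\text{const}+mA^2-2A\langle Z,\chi\rangle+O(mA_*\zeta/q). \tag{19}
$$

*A better candidate.* The assumed error bound forces the amplitude of $\hat a$ to satisfy $\hat A\le(1-\eta+o(1))A_*$. By (18), there is an allowed amplitude $A'=(1-\eta/2+o(1))A_*$. Let $\chi'$ attain the maximum that defines $\zeta$.

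If $\hat a$ has state $\mathsf{mark}$ at level $j$, replace its amplitude and sign vector there by $A'$ and $\chi'$. By (14), the regularizer is unchanged. If it has state $\mathsf{run}$, take the halted competitor with $A'$ and $\chi'$. By (17), the regularizer does not increase.

In both cases, (19) and (E2) show that the data term decreases by at least
$$
m(A'-\hat A)(2\zeta-A'-\hat A)-O(mA_*\zeta/q)\ \ge\ \big(\eta^2/4-o(1)\big)mA_*\zeta>0 .
$$
This contradicts (1) for every $\lambda$, and proves the claim.

Summing over blocks gives
$$
\mathcal R\ge(1-o(1))(1-\eta)^2\,\frac{2\ln m}M .
$$
Since $\ln m/M\sim d\ln(1/d)$ and $\eta$ is arbitrary, Theorem 2 follows. ∎

### D. Proof of Theorem 3

Now $\theta=0$. Let $q$ be a large absolute constant, and let $r$ be large. Take
$$
m=r^2,\qquad M=4m+2,\qquad p=1/r,\qquad\mathcal S=\{\pm1\}^m,
$$
and $\gamma_t=0$ on the core. By (13), $\bar d(\mathbf X)\le C/r$, which can be made smaller than $d$.

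By Lemma 3, we may assume $\delta\le\sigma B^{-4}$ and $k>2r$. In a given block, choose $j$ with $B\Delta_j\le\sigma<B^2\Delta_j$. Then $J-j\ge2$.

#### 1) Regularizer

All core offsets lie on the grid. Suppose that the chain stays in $\mathsf{halt}$ for two levels after $J$. Each tail then lies strictly between two fixed consecutive multiples of $\Delta_{J+1}$. Since $\delta$ is a multiple of $\Delta_{J+1}$, the residual is determined, and (15) holds.

If instead $S_J=\mathsf{run}$, the residual of each marker reveals its sign at the next $\mathsf{mark}$, however late that occurs. For a piece with $z'$ markers, it follows that
$$
\Gamma_I(\mathsf{run},\varrho)\le2^{-z'},\qquad\text{while}\qquad\nu_I(\mathsf{mark})/\nu_I(\mathsf{run})\ge2^{-z'}/B' .
$$
If the piece meets $z$ streams, then $\nu_I(\mathsf{run})=(B')^{-z}$. The right side of (16) is therefore at least $p\,(B')^{2z-1}/64\ge2^z/r$.

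This ratio is at least $r$ for *long* pieces, meaning those with at least $2r$ coordinates. It is at least $1/r$ for the other pieces, which come from at most $4r$ windows. If there is any such window, sliding it across the core produces at least $2m+1-2r\ge4r$ windows with long pieces. So the product of all the ratios is at least one. By Lemma 4, a halted competitor never increases the regularizer.

#### 2) Estimation

For large $r$, the following hold together with probability at least $1/2$: the true states at levels $j-1$ and $j$ are $\mathsf{run}$, and
$$
\sum_{\text{markers}}|Z_t|\ge0.7\,m\sigma,\qquad\sum_{\text{core}}|Z_t|\le2m\sigma .
$$
On this event, suppose that the squared error on the block is below $m\Delta_j^2$. Some carrier then has error below $\Delta_j$, so $\hat a$ has the true states through level $j$. Moreover $\|\hat a-X\|_1\le3m\Delta_j$ on the core. The vector $e=Y-\hat a$ therefore satisfies
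$$
\sum_{\text{markers}}|e_t|\ge m\sigma/2,\qquad\sum_{\text{core}}|e_t|\le3m\sigma .
$$

Take the halted competitor with $V=B'$ and with the signs of $e$ on the markers. It equals $\hat a+A\chi+y$, where $A=B\Delta_j/16\le\sigma/16$ and $\|y\|_\infty\le6\Delta_j$. By (2), it changes the data term by at most
$$
-mA\sigma+mA^2+Cm\sigma\Delta_j\le m\sigma\Delta_j\Big(C-\frac{15B}{256}\Big).
$$
This is negative when $q$ is a sufficiently large absolute constant, which contradicts (1).

Thus each block has squared error at least $m\Delta_j^2\ge m\sigma^2B^{-4}$ with probability at least $1/2$. Since $M=4m+2$ and $B$ is an absolute constant, Theorem 3 follows. ∎

## VI. Conclusions

Once its grid is randomly shifted, Q-MAP removes most of the noise, at most small noise levels, from every bounded stationary source of small information dimension. Its worst-case normalized error is asymptotic to $2d\ln(1/d)$, compared with at most $d$ for the MMSE denoiser. No choice of memory, resolution or regularization weight closes this gap. Without the shift, a small dimension does not guarantee a small error.

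The constant is determined here only in the limit $d\to0$. The exact worst case at a fixed $d$, and the worst case among memoryless sources, remain open.
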